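\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\def\Oc{\mathfrak{O}} \def\V{\mathcal{V}} \def\Vr{\mathcal{V}^{\rm reg}}
\def\LL{\mathcal{L}} \def\R{\mathbb{R}} \def\C{\mathbb{C}} \def\Z{\mathbb{Z}}
\def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\HH{\mathbf{H}} \def\I{\mathbf{I}}
\def\KOr{\widetilde{KO}}
\DeclareMathOperator{\ph}{ph} \DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\dist}{dist} \DeclareMathOperator{\re}{Re}

\title{\Large\textbf{On cross-sections of octonion Stiefel spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\V_{m,n}$ be the set of $n\times m$ octonion matrices with $\X^*\X=\I_m$. For all
$1\le l<m\le n$, this paper determines when the projection $\V_{m,n}\to\V_{l,n}$ has a continuous
cross-section. This happens if and only if $l=1$ and $n$ is a multiple of an explicit integer $o_m$.
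The vector field problem on spheres is thus solved for the fourth normed division algebra. The
cross-sections are exact, and not merely up to homotopy, although the projection is not a fibration
when $m\ge3$.
\end{abstract}

\section{Introduction}

The Wishart density is usually derived by splitting a data matrix $\X$ into $\X^*\X$ and a point of
the Stiefel manifold $\{\X^*\X=\I_m\}$. D\'{\i}az-Garc\'{\i}a and Guti\'errez J\'aimez (2010) carry
out this derivation for the four normed division algebras at once, and warn that the octonion case
is partly conjectural. In the associative cases the Stiefel manifold is a tower of sphere bundles,
built by adding one column at a time. It is natural to ask how much of this survives for octonions,
and in particular whether orthonormal columns can be added continuously.

For real, complex and quaternion matrices, the problem of completing a unit vector continuously to
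an orthonormal $m$-frame was solved by Adams (1962), by Atiyah and Todd (1960) with Adams and Walker
(1965), and by Sigrist and Suter (1973), respectively. James (1958) introduced the octonion spaces
$\V_{m,n}$ and treated $m=2$, where the condition is $240\mid n$.

Beyond two columns the classical picture breaks down. Forrester (2017) observed this for the Wishart
matrix. Qian, Tang and Yan (2022) proved that $\V_{3,n}$ is smooth and that $\V_{l+1,n}\to\V_{l,n}$
is not a fibration for $2\le l<n$. The preprint arXiv:2612.44805 shows that, for $m\le n$,
$\V_{m,n}$ is a manifold only if $m\le3$, and that $\V_{2,n}\to\V_{1,n}$ is the only fibration among
the projections. Homotopy lifting, which produces the cross-sections in the three classical cases,
is therefore unavailable.

Here the octonion problem is solved. Put $w=4\sinh^2(t/2)$ and expand
\begin{equation}\label{series}
 \frac1{t^2}-\frac1w=\sum_{j\ge0}e_jw^j
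 =\frac1{12}-\frac{w}{240}+\frac{31w^2}{60480}-\frac{289w^3}{3628800}+\cdots .
\end{equation}
Let $d_k$ be the least common denominator of $e_1,2e_2,\dots,ke_k$. Let $M_m$ be the Atiyah--Todd
number, whose $p$-adic valuation is $\nu_p(M_m)=\max\{r+\nu_p(r):1\le r\le\frac{m-1}{p-1}\}$ for
primes $p\le m$, and $0$ for $p>m$. Define
\begin{equation}\label{om}
 o_m=\operatorname{lcm}\bigl(d_{\lfloor m/2\rfloor},\,M_m/\gcd(M_m,4)\bigr).
\end{equation}
Thus $o_2=o_3=240$, $o_4=o_5=30240$, $o_6=1209600$ and $o_7=3628800$. We prove that, for
$1\le l<m\le n$, \emph{the projection $\V_{m,n}\to\V_{l,n}$ has a continuous cross-section if and
only if $l=1$ and $o_m\mid n$}.

Section \ref{s2} fixes notation and lists the tools. Section \ref{s3} contains the main step: when
$n$ is large compared with $m$, a cross-section up to homotopy over the sphere yields an exact one.
Section \ref{s4} finds the obstruction and computes $o_m$. Section \ref{s5} proves the
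classification.

\section{Preliminary results}\label{s2}

\subsection{Notation and octonion Stiefel spaces}

Let $\Oc$ denote the octonions, with inner product $\langle x,y\rangle=\re(\bar xy)$, extended
entrywise to matrices. We use the following facts, see Baez (2002). Any two elements generate an
associative algebra, and $\langle xh,y\rangle=\langle x,y\bar h\rangle=\langle h,\bar xy\rangle$. The
right multiplications $\gamma_u$ by imaginary octonions are skew, with
$\gamma_u\gamma_v+\gamma_v\gamma_u=-2\langle u,v\rangle$. For columns $x,y\in\Oc^n$, the equation
$x^*y=0$ means that $y\perp x\Oc$.

The space $\mathfrak S_m$ of Hermitian octonion matrices has dimension $N=4m^2-3m$. The
\emph{Wishart map} is $W(\X)=\X^*\X$, and $\V=\V_{m,n}=W^{-1}(\I)$. Throughout, $m\ge2$. For
$\HH\in\mathfrak S_m$ and a row $\mathbf r\in\Oc^m$ put
$Q_\HH(\mathbf r)=\langle\mathbf r\HH,\mathbf r\rangle$. Then $\langle\HH,W(\X)\rangle$ is the sum of
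$Q_\HH$ over the rows of $\X$, and its gradient is $2\X\HH$. For $\X_0,\X_1\in\V$ and $0\le t\le1$,
\begin{equation}\label{seg}
 \|W((1-t)\X_0+t\X_1)-\I\|=t(1-t)\|W(\X_1-\X_0)\|\le t(1-t)\|\X_1-\X_0\|^2 .
\end{equation}

Let $d=8n-1$, $B=\V_{1,n}=S^d$ and $\LL=\Oc^{n\times(m-1)}$. We write $\X=(a,\Y)\in B\times\LL$ and
$\pi(\X)=a$. A \emph{cross-section} is a continuous $s:B\to\V$ with $\pi s=\mathrm{id}$. A
\emph{homotopy cross-section} is a continuous $s:B\to\V$ for which $\pi s$ has degree one.

Let $\kappa(\X)$ be the least norm of the last $m-1$ columns of $\X\HH$, over unit
$\HH\in\mathfrak S_m$ with $h_{11}=0$. Then $2\kappa$ is the least singular value of the derivative
$D_\Y W$, viewed as a map into $\{h_{11}=0\}$. The function $\kappa$ is Lipschitz, with a constant
depending only on $m$. A point of $\V$ is \emph{regular} if $\kappa>0$, and \emph{singular}
otherwise. The regular points form a manifold $\Vr$ on which $\pi$ is a submersion. We fix a
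fibrewise tubular neighbourhood: an open set $T\subset B\times\LL$ with a smooth disc bundle
projection $r:T\to\Vr$ that preserves $a$.

\subsection{Selections and some results on $K$-theory}

For $Y\subset M\times E$ and $a\in M$, write $Y_a\subset E$ for the fibre.

\begin{lem}\label{sel}
Let $M$ be a manifold of dimension $j$, $E$ a normed space, and $Y^0\subset\dots\subset Y^j$ open
subsets of $M\times E$. Assume that every $Y^0_a$ is nonempty. Assume also that, for $i<j$, every map
of a finite complex of dimension at most $i$ into $Y^i_a$ is null-homotopic in $Y_a^{i+1}$. Then
$Y^j$ contains the graph of a continuous map $M\to E$.
\end{lem}

\begin{proof}
We construct locally finite open covers $\mathcal U_0,\dots,\mathcal U_j$. Let $K_i(a)$ be the finite
complex whose simplices consist of at most one member of each of $\mathcal U_0,\dots,\mathcal U_i$,
all having $a$ in their closure. We also construct maps $f_i$ on $K_i=\bigcup_aK_i(a)$ with
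$f_i(K_i(a))\subset Y^i_a$, starting from the empty complex $K_{-1}$.

Given $f_i$ and $a$, extend $f_i$ over the cone on $K_i(a)$, with values in $Y^{i+1}_a$. For $a'$ in
a neighbourhood of $a$ we have $K_i(a')\subset K_i(a)$, and the image of the cone lies in
$Y^{i+1}_{a'}$. Choose $\mathcal U_{i+1}$ with closures refining these neighbourhoods, and define
$f_{i+1}$ by the corresponding cones.

Since $\dim M=j$, there is a locally finite open cover made of $j+1$ families of disjoint sets, the
$i$th refining $\mathcal U_i$. A subordinate partition of unity gives a map $M\to K_j$ that sends $a$
into $K_j(a)$. Compose it with $f_j$.
\end{proof}

This argument is that of Uspenskij (1998).

A real vector bundle is \emph{$J$-trivial} if its sphere bundle is stably fibre homotopy trivial. For
each prime $p$ fix a generator $q$ of the units modulo $p^2$, with $q=3$ for $p=2$. Let $\psi^q$ be
the Adams operation, $\ph$ the Chern character of the complexification, and $\sh$ the multiplicative
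class of $\sinh(t/2)/(t/2)$.

\begin{lem}\label{K}
Let $K$ be a finite connected complex and $\alpha\in\KOr(K)$.
\begin{enumerate}
\item[(a)] $\alpha$ is $J$-trivial if and only if $\alpha\in(\psi^q-1)\KOr(K)\otimes\Z_{(p)}$ for
every $p$.
\item[(b)] If $\KOr(K)$ is torsion free and $\alpha$ is spin, then $\alpha$ is $J$-trivial if and
only if $\sh\alpha\in1+\ph\KOr(K)$.
\item[(c)] The ring $KO(\C P^{m-1})$ is generated by the Hopf bundle. The $j$th multiple of that
bundle is $J$-trivial if and only if $M_m\mid j$.
\item[(d)] $\KOr(S^6\wedge\C P^{2k})$ is torsion free and consists of realifications of complex
classes.
\item[(e)] Let $\lambda$ be the Hopf line bundle on $\R P^6$, and let $\eta$ generate
$KO^{-1}(\mathrm{pt})$. Then $\lambda-1$ has order $8$, and $\eta,\eta\lambda$ generate
$KO^{-1}(\R P^6)$.
\item[(f)] For the antipodal involution on $S^6$, $KR(S^6)\cong\Z^2$.
\end{enumerate}
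\end{lem}

\begin{proof}
See Adams (1965) and Quillen (1971) for (a) and (b), Adams and Walker (1965) for (c), Fujii (1967)
for (d) and (e), and Atiyah (1966, Section 3) for (f).
\end{proof}

\section{Exact cross-sections}\label{s3}

In this section $n\ge32m$ and $c=8n-128m$, so that $2c\ge d+1$. The first lemma replaces
Gram--Schmidt orthogonalisation for families of dimension at most $c$. Note that $c<d$.

\begin{lem}\label{approx}
There is a constant $C=C(m)$ with the following property. Let $K$ be a locally finite complex of
dimension at most $c$. Let $\X=(a,\Y):K\to B\times\LL$ and $e:K\to[0,\infty)$ be continuous. Assume
that $\|W(\X)-\I\|\le e$, and that $\X$ is regular wherever $e=0$. Then there is a continuous
$\X':K\to\Vr$ with first column $a$ and $\|\X'-\X\|\le C\sqrt e$.
\end{lem}

\begin{proof}
Let $\theta$ be a positive continuous function on $K$. Regard a vector of $\Oc^n$ as eight components
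in $\R^n$. We choose continuous unit vectors $u_2,\dots,u_m$ in turn. The components of $u_j$ are
required to have inner products of modulus at most $\theta$ with all components of the columns of
$\X$ and of the earlier $u_i$. These inner products define a family of linear maps $\R^{8n}\to\R^h$
with $h<128m$. Non-surjective maps have codimension $8n-h+1>c$, so a perturbation of size less than
$\theta$ makes the family surjective. The kernels then form a bundle of rank greater than $c$, and
$u_j$ is a unit section of it.

Let $\mathbf U=(u_2,\dots,u_m)$ and $\rho=\min(1,C_1\sqrt e)$, where $C_1\ge1$. Put
\[
 \X_1=\bigl(a,\sqrt{1-\rho^2}\,\Y+\rho\mathbf U\bigr).
\]
First discard the inner products bounded by $\theta$. Then
$\|W(\X_1)-\I\|\le\sqrt{1-\rho^2}\,e\le\rho^2/C_1^2$. If $\HH$ has first row $(0,\mathbf h)$ and
lower block $\HH'$, the last $m-1$ columns of $\X_1\HH$ have squared norm
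\[
 \|a\mathbf h+\sqrt{1-\rho^2}\,\Y\HH'\|^2+\rho^2\|\HH'\|^2 .
\]
Let $\kappa_0^2$ be the minimum of this expression over unit $\HH$. It is continuous and does not
depend on $\mathbf U$. Since $\sqrt{1-\rho^2}\|\Y\|$ is bounded in terms of $m$, we have
$\kappa_0\ge c_1\rho$ with $c_1=c_1(m)>0$. Also $\kappa_0>0$ where $\rho=0$, by regularity.

The discarded terms are $O(\theta\rho)$. Hence, for a sufficiently small function $\theta$,
\[
 \kappa(\X_1)\ge\kappa_0/2,\qquad \|W(\X_1)-\I\|\le2\rho\kappa_0/(c_1C_1^2).
\]
Run the Newton flow $\dot\Y=-(D_\Y W)^+(W-\I)$ from $\X_1$, where $+$ denotes the Moore--Penrose
inverse. While $\kappa\ge\kappa_0/4$, the error decays like $\exp(-t)$, and the distance travelled is
at most $4\rho/(c_1C_1^2)\le4\kappa_0/(c_1C_1)^2$. For $C_1$ large in terms of $m$, the Lipschitz
bound keeps $\kappa\ge\kappa_0/4$ for all time. The flow therefore converges, locally uniformly on
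$K$, to a map $\X'$ into $\Vr$. Both $\|\X'-\X_1\|$ and $\|\X_1-\X\|$ are $O(\sqrt e)$.
\end{proof}

Let $F_a(\Y_0,\delta)$ be the set of regular points $(a,\Y)$ with $\|\Y-\Y_0\|<\delta$. Put
$T_a(\Y_0,\delta)=r^{-1}F_a(\Y_0,\delta)$, regarded as an open subset of $\LL$.

\begin{cor}\label{conn}
\begin{enumerate}
\item[(a)] Every map of a finite complex of dimension at most $c$ into $\V$ can be uniformly
approximated by maps into $\Vr$. Moreover, $\V$ is $(c-1)$-connected.
\item[(b)] If $T_a(\Y_0,\delta)$ is nonempty, its inclusion in $T_a(\Y_0,(C+1)\delta)$ factors
through a $(c-1)$-connected space.
\end{enumerate}
\end{cor}

\begin{proof}
(a) For the approximation, take $e$ to be a small positive constant. As $\V$ is a compact polyhedron,
a map $S^j\to\V$ with $j<c$ is then homotopic to a regular one. Extend this to a map of the disc into
$B\times\LL$, and apply Lemma \ref{approx} with $e=\|W-\I\|+\dist(\cdot,S^j)$.

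(b) Triangulate $F_a(\Y_0,\delta)$ and contract its $(c-1)$-skeleton linearly to one of its points.
By (\ref{seg}), Lemma \ref{approx} applies with $e=4t(1-t)\delta^2$. It gives a contraction of the
skeleton in $F_a(\Y_0,(C+1)\delta)$. So the inclusion extends over the cone on this skeleton, and
attaching that cone to $T_a(\Y_0,\delta)$ gives a $(c-1)$-connected space.
\end{proof}

A homotopy cross-section $s$ may be viewed as the many-valued cross-section
$a\mapsto s((\pi s)^{-1}(a))$. The next lemma makes it single valued.

\begin{lem}\label{single}
Let $s$ be a homotopy cross-section and $g=\pi s$. Let $x$ be a continuous cross-section over a
closed set $Z\subset B$. Assume that $s=x\circ g$ on $g^{-1}(Z)$, and that $s$ is regular elsewhere.
Then $x$ extends to a cross-section over $B$ which is smooth outside $Z$.
\end{lem}

\begin{proof}
Write $s=(g,v)$ and $x(a)=(a,\Y(a))$, and extend $\Y$ continuously to $B$. The function
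$a\mapsto\max\{\|v(y)-\Y(a)\|:g(y)=a\}$ is upper semicontinuous and vanishes on $Z$. Choose a
continuous $\delta$ that vanishes on $Z$ and strictly exceeds this function elsewhere. For
$a\notin Z$ put $T^i_a=T_a(\Y(a),(C+1)^i\delta(a))$. It suffices to select a point of $T_a^{d+1}$
continuously over $B\setminus Z$. Indeed, we may then smooth the selection and apply $r$. The result
joins $x$ continuously, because $\delta$ vanishes on $Z$.

Let $D$ be the ball of radius $2$ in $\R^{d+1}$. For an open $F\subset\LL$, let $\mathcal G(F)$ be
the space of continuous maps
\[
 D\longrightarrow\bigl((\R^{d+1}\setminus0)\times\LL\bigr)\cup\bigl(\R^{d+1}\times F\bigr)
\]
whose first component is the identity on $\partial D$. Define $\iota:F\to\mathcal G(F)$ by
$\iota(\Y)(z)=(z,\Y)$. The displayed open union is a homotopy pushout of
$S^d\leftarrow S^d\times F\to F$, that is, the join $S^d*F$. So, naturally in $F$ and up to weak
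equivalence, $\mathcal G(F)$ is the space of discs in $S^d*F$ bounding $S^d$, and $\iota(\Y)$ is the
disc $S^d*\{\Y\}$.

This description makes sense for any space $F$. After a choice of base point, it identifies $\iota$
with the suspension map $F\to\Omega^{d+1}\Sigma^{d+1}F$. If $F$ is $(c-1)$-connected, Freudenthal's
theorem shows that all homotopy fibres of $\iota$ are $(2c-2)$-connected.

Choose a homotopy $g_t:B\to B$, $0\le t\le2$, with $g_t=g$ for $t\le1$ and $g_2=\mathrm{id}$. Extend
$v$ from the unit sphere $B$ to $D$, and put
\[
 \Theta_a(z)=\bigl(\|z\|\,g_{\|z\|}(z/\|z\|)-\min(1,2-\|z\|)\,a,\ v(z)\bigr).
\]
The first component vanishes only if $\|z\|=1$ and $g(z)=a$. Hence $\Theta_a\in\mathcal G(T^0_a)$. As
$g$ is onto, $T^0_a$ is nonempty.

Let $Y^i_a$ consist of a point $\Y'\in T^i_a$ together with a path in $\mathcal G(T^i_a)$ from
$\Theta_a$ to $\iota(\Y')$. Record the path by its difference from the linear path with the same
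ends. Then $Y^i$ is open in the product of $B\setminus Z$ with a fixed normed space.

Now $Y^i_a$ is the homotopy fibre of $\iota$ over $\Theta_a$. By Corollary \ref{conn}(b), the
inclusion $Y_a^i\subset Y_a^{i+1}$ factors, up to weak equivalence, through a $(2c-2)$-connected
space. Since $d-1\le2c-2$, Lemma \ref{sel} applies to $Y^1\subset\dots\subset Y^{d+1}$. The component
$\Y'$ of the resulting map is the required selection.
\end{proof}

The use of the suspension theorem here is in the spirit of Hatcher and Quinn (1974). It remains to
deal with singular points, which a homotopy cross-section need not avoid.

\begin{thm}\label{exact}
Assume that $n\ge256m$, or that $m=3$ and $n\ge96$. If $\pi:\V_{m,n}\to S^{8n-1}$ has a homotopy
cross-section, then it has a cross-section. The latter can be chosen smooth outside a closed set of
dimension less than $128m$, and smooth everywhere if $m=3$.
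\end{thm}

\begin{proof}
Let $s$ be a homotopy cross-section.

Suppose first that $m=3$. Then $\V$ is a smooth manifold of dimension $24n-27$ (Qian, Tang and Yan,
2022). At a singular point $(a,x_2,x_3)$, the last two columns of $\X\HH$ vanish for some $\HH\ne0$
with $h_{11}=0$. Their inner products with $x_2$ and $x_3$ give $h_{22}=h_{33}=0$. Thus
$ah_{12}+x_3h_{32}=ah_{13}+x_2h_{23}=0$, and $h_{23}\neq0$. So the singular set has dimension at most
$d+24$. As $2d+24<24n-27$, a generic $s$ misses it, and Lemma \ref{single} applies with
$Z=\emptyset$.

Now let $n\ge256m$. We modify $s$ in three steps.

\emph{Step 1: the set $\Sigma$ where $s$ is singular can be made small.} Triangulate $\V$
semialgebraically, with the singular set as a subcomplex. Triangulate $B$ semialgebraically, so
finely that each closed simplex $\Delta$ is mapped into the open star of some vertex. The
intersection $\mathrm{St}(\Delta)$ of all such stars is the open star of a simplex, and is
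star-shaped about the barycentre of that simplex. If $\Delta'$ is a face of $\Delta$, then
$\mathrm{St}(\Delta')\subset\mathrm{St}(\Delta)$.

By Corollary \ref{conn}(a), replace $s$ on the $c$-skeleton by a regular piecewise linear map that
still carries each $\Delta$ into $\mathrm{St}(\Delta)$. Extend it conically over the higher
simplices, sending the barycentre of $\Delta$ to the centre of $\mathrm{St}(\Delta)$. The new map is
semialgebraic. It is homotopic to the old one, since the two have the same contractible carriers. A
segment from a regular point of $\mathrm{St}(\Delta)$ to the centre is regular, except perhaps at the
centre. So $\Sigma$ lies in the complex spanned by the barycentres of simplices of dimension greater
than $c$. Hence $\dim\Sigma\le d-c-1=128m-2$.

\emph{Step 2: general position.} Replace $s(y)$ by $k(y)s(y)$, where $k(y)\in SO(n)$ is the Cayley
transform of a real skew matrix depending affinely on $y$. This preserves $\Sigma$ and the homotopy
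class. For $y\ne y'$, the pair $(k(y),k(y'))$ is a submersive function of the coefficients. Every
$SO(n)$-orbit in $B$ has dimension at least $n-1$. So, for the new map $g=\pi s$, the equation
$g(y)=g(y')$ imposes at least $n-1$ conditions on the coefficients. We have
\[
 2\dim\Sigma<n-1,\qquad d+\dim\Sigma-(n-1)\le c-1 .
\]
A semialgebraic dimension count now gives, for generic coefficients, two conclusions. First, $g$ is
injective on $\Sigma$. Second, with $Z=g(\Sigma)$, the set $A=g^{-1}(Z)\setminus\Sigma$ is a locally
finite polyhedron of dimension at most $c-1$. Thus $x=s\circ(g|_\Sigma)^{-1}$ is a cross-section over
$Z$, with singular values. If $A$ is empty, Lemma \ref{single} already applies.

\emph{Step 3: drawing the other values over $Z$ into $x$.} Extend $x$ to a continuous section of
$B\times\LL$, and put $\ell(y)=\|s(y)-x(g(y))\|$. Then $\ell=0$ on $\Sigma$ and $\ell>0$ on $A$. On
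$A\times[0,1)$, apply Lemma \ref{approx} to $(1-t)s(y)+t\,x(g(y))$, with $e=t(1-t)\ell(y)^2$. This
gives a regular map $\Phi(y,t)$ with first column $g(y)$, such that $\Phi(y,0)=s(y)$ and
\[
 \|\Phi(y,t)-x(g(y))\|\le(C+1)\sqrt{1-t}\,\ell(y).
\]
By Tietze's theorem, extend $\Phi$ to a map $(B\setminus\Sigma)\times[0,1)\to B\times\LL$, still with
first column $g(y)$ and with $\Phi(\cdot,0)=s$. Let $O$ be the open set on which $\Phi\in T$ and
\begin{equation}\label{tent}
 \|r\Phi(y,t)-x(g(y))\|<(C+1)\sqrt{1-t}\,\bigl(\ell(y)+\dist(y,\Sigma)\bigr).
\end{equation}
It contains $A\times[0,1)$ and $(B\setminus\Sigma)\times\{0\}$.

The function $\tau^*(y)=\sup\{t:\{y\}\times[0,t]\subset O\}$ is therefore positive, lower
semicontinuous and equal to $1$ on $A$. As $A$ is closed in $B\setminus\Sigma$, there is a continuous
$\tau_1$ with $1_A\le\tau_1\le\tau^*$. Put $\tau=\tau_1/(1+\dist(\cdot,A))$. Then $\tau=1$ on $A$,
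and $(y,\tau(y))\in O$ off $A$.

Define $s'(y)=r\Phi(y,\tau(y))$ outside $g^{-1}(Z)$, and $s'=x\circ g$ on $g^{-1}(Z)$. By
(\ref{tent}), $s'$ is continuous at $A$, where $\tau\to1$, and at $\Sigma$, where $\ell\to0$. Also
$\pi s'=g$. Lemma \ref{single}, applied to $s'$, completes the proof.
\end{proof}

\section{The numbers $o_m$}\label{s4}

For a unit imaginary octonion $u\in S^6$, let $\C_u=\R+\R u$. Define
\[
 P=P_m=\{\mathbf v^*\mathbf v:\ \mathbf v\in\C_u^m\text{ a unit row},\ u\in S^6\}\subset\mathfrak S_m .
\]
The spaces $\xi_{\mathbf p}=\Oc\mathbf v$, for $\mathbf p=\mathbf v^*\mathbf v$, form a real bundle
$\xi$ of rank $8$ over $P$. By two-generator associativity, the orthogonal projection of a row
$\mathbf r$ on $\xi_{\mathbf p}$ has squared norm $Q_{\mathbf p}(\mathbf r)$. Similarly,
\begin{equation}\label{scalar}
 Q_\HH(\mathbf r)=\langle\HH,\mathbf p\rangle\|\mathbf r\|^2\qquad(\mathbf r\in\xi_{\mathbf p}).
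\end{equation}
Let $\mathbf E=\operatorname{diag}(1,0,\dots,0)\in P$.

\begin{thm}\label{red}
If $\pi$ has a homotopy cross-section, then $n\xi$ is $J$-trivial. The converse holds when
$n\ge\max(N,32m)$.
\end{thm}

\begin{proof}
Given $s$, project the rows of $s(y)$ on $\xi_{\mathbf p}$. The result has squared norm
$\langle\mathbf p,\I\rangle=1$. This defines a fibre map from $B\times P$ to the sphere bundle
$S(n\xi)$. It has degree one over $\mathbf E$, and so is a fibre homotopy equivalence.

Conversely, let $n\xi$ be $J$-trivial. As $\dim P=2m+4\le8n-2$, there is a fibre homotopy equivalence
$f:B\times P\to S(n\xi)$. Let $\mathfrak B$ be the unit ball of traceless Hermitian matrices. For a
small $\varepsilon>0$ put $\HH^\varepsilon=\HH+\varepsilon\I$. This matrix has a positive diagonal
entry, so $Q_{\HH^\varepsilon}$ has positive index at least $8$. Let $U\subset\partial\mathfrak B$ be
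the closed set where the index equals $8$.

\emph{A map $\mathbf p:U\to P$ with $\langle\HH^\varepsilon,\mathbf p(\HH)\rangle>0$.} Let
$\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\re\HH^\varepsilon$, and work in a real eigenbasis.
Clearly $\mu_1>0$.

Suppose that $\mu_3>0$. Choose $u\in S^6$ orthogonal to $h_{12},h_{13},h_{23}$. For
$0\ne\mathbf r\in\Oc^3$ we have
$Q_{\HH^\varepsilon}(\mathbf r)+Q_{\HH^\varepsilon}(\mathbf ru)=2Q_{\re\HH^\varepsilon}(\mathbf r)>0$.
A nonpositive subspace of $\Oc^3$ then meets its image under $\gamma_u$ trivially. So the index is at
least $12$, which is impossible on $U$. Hence at most two $\mu_i$ are positive.

If $\mu_2\le0$, let $\mathbf p(\HH)$ be the projection on the first eigenvector. If $\mu_2>0$, then
$h=h_{12}\ne0$, since otherwise the index would be at least $16$. In that case let $\mathbf p(\HH)$
be the top eigenprojection of
\[
 \begin{pmatrix}\mu_1&\theta h\\ \theta\bar h&\mu_2\end{pmatrix},\qquad\theta=\mu_2/\mu_1,
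\]
on the plane of the first two eigenvectors. This does not depend on the eigenbasis. It is continuous,
also where $\mu_2=0$, and it has the stated positivity.

\emph{A framed manifold mapping to $\V$.} On $B\times U$ put $\X(y,\HH)=f(y,\mathbf p(\HH))$, viewed
in $\Oc^{n\times m}$. By (\ref{scalar}),
\begin{equation}\label{pos}
 \langle\HH^\varepsilon,W(\X)\rangle>0 .
\end{equation}
For $\HH\notin U$ the solutions of (\ref{pos}) form a $(9n-2)$-connected open set. Apply Lemma
\ref{sel} over $B\times\partial\mathfrak B$, whose dimension is at most $9n-1$. As fibres take these
open sets off $B\times U$, and balls of a small fixed radius about $\X(y,\HH)$ on $B\times U$. After
normalising, we obtain a map $\X$ into the unit sphere of $\Oc^{n\times m}$. It satisfies (\ref{pos})
on $B\times\partial\mathfrak B$ and is close to the original map on $B\times U$. For dimensional
reasons it extends to $B\times\mathfrak B$, with values in the same sphere.

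Put $W_0=W(\X)-\I/m$ and $G=W_0+\varepsilon\HH$. By (\ref{pos}), $\langle\HH,G\rangle>0$ on the
boundary. After a small perturbation, $G^{-1}(0)$ is a closed stably framed $d$-manifold $M$. For
small $\varepsilon$, the map $\sqrt m\,\X$ sends $M$ into a small neighbourhood of $\V$ that retracts
to $\V$. This gives a stable homotopy class of $\V$ in degree $d$. By Corollary \ref{conn}(a) and
Freudenthal's theorem, it is represented by a map $S^d\to\V$. So it suffices to show that the
normalised first column $M\to B$ has degree $\pm1$.

\emph{The degree.} Let $\HH_1$ be the positive unit multiple of $\mathbf E-\I/m$. Then $\HH_1\in U$
and $\mathbf p(\HH_1)=\mathbf E$. So the normalised first column of $\X(\cdot,\HH_1)$ has degree
$\pm1$. Attach a collar $B\times\partial\mathfrak B\times[0,1]$. On it keep $\X$ independent of the
collar coordinate $t$, and replace $G$ by $(1-t)G+t\HH$. After a small perturbation, the preimage of
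the ray $[0,\infty)\HH_1$ is an oriented cobordism from $M$ to $B\times\{\HH_1\}\times\{1\}$. We
check that the first column does not vanish on the unperturbed preimage.

Suppose that it does. Then $\langle\HH_1,W_0\rangle=-\chi$, where $\chi=(m(m-1))^{-1/2}$. We may
assume that $\varepsilon<\chi$. On $B\times\mathfrak B$ this gives $\langle\HH_1,G\rangle<0$, which
is impossible on the ray. On the collar with $t<1$ we have $W_0=\alpha\HH_1-\beta\HH$, where
$\alpha\ge0$ and $0<\beta\le\alpha+\|W_0\|$. Since $\|W_0\|\ge\chi$,
\[
 \beta\langle\HH,W_0\rangle=-\alpha\chi-\|W_0\|^2\le-\chi\beta,
\]
contrary to (\ref{pos}). Hence the degree is $\pm1$.
\end{proof}

For the associative algebras, the reduction to fibre homotopy theory is due to James (1958) and
Atiyah (1961). The study of a system of quadrics through the indices of its linear combinations goes
back to Agrachev (1990).

\begin{thm}\label{order}
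The bundle $n\xi$ over $P_m$ is $J$-trivial if and only if $o_m\mid n$. Moreover, $4^k\mid d_k$.
\end{thm}

\begin{proof}
Let $D_m$ be the Dold manifold, the quotient of $S^6\times\C P^{m-1}$ by
$(u,[\mathbf v])\mapsto(-u,[\bar{\mathbf v}])$. A non-real point of $P_m$ determines $\pm u$. So
$P_m$ is obtained from $D_m$ by collapsing $\R P^6\times\R P^{m-1}$ onto $\R P^{m-1}$.

On $S^6\times\C P^{m-1}$, the bundle $\xi$ is the realification of $E\otimes z$. Here $z=e^t$ is the
tautological line bundle, and $E$ is $\Oc$ with the complex structure $\gamma_u$. Thus
$E=1+TS^6=4+b$, where $b$ generates $\widetilde K(S^6)$ because $c_3(TS^6)$ is twice a generator. We
identify complex classes with their Chern characters, and put $w=z+z^{-1}-2$ and $\sigma=z-z^{-1}$.
Then
\[
 \ph(\xi-8)=4w+b\sigma,\qquad\psi^qz=z^q,\qquad\psi^qb=q^3b .
\]
Let $k=\lfloor m/2\rfloor$ and $\Lambda_k=b\sigma\Z[w]/(b\sigma w^k)$.

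\emph{Step 1: the meaning of $d_k$.} By Lemma \ref{K}(d), $\ph$ identifies
$\KOr(S^6\wedge\C P^{2k})$ with $\Lambda_k$. The class $b\sigma$ is the realification of $b(z-1)$. So
$\sh(b\sigma)=1+bf'''(t)$, where $f(t)=\log(\sinh(t/2)/(t/2))$. Now $f''$ is the series
(\ref{series}) and $dw/dt=\sigma$, so $f'''=\sigma\sum_jje_jw^{j-1}$. Parts (a) and (b) of Lemma
\ref{K} give
\begin{equation}\label{dk}
 d_k\mid n\iff nb\sigma\in(\psi^q-1)\Lambda_k\otimes\Z_{(p)}\ \text{ for every }p .
\end{equation}

With $y=z-1$ we also have $f'''=(2+3y+y^2)y^{-3}-2\log^{-3}(1+y)$. Hence $2d_k$ clears the
denominator of the coefficient of $y^j$ in $(y/\log(1+y))^3$, for $3\le j\le2k+3$. Since
$\log(1+2x)/(2x)\equiv1-x\pmod2$, that coefficient has $2$-adic valuation $-j$ when
$j\equiv0,1\pmod4$. One such $j$ lies in $\{2k+1,2k+2,2k+3\}$. Therefore $4^k\mid d_k$.

\emph{Step 2: necessity.} Restricting to $\C P^{m-1}$ gives $M_m\mid4n$. To obtain $d_k\mid n$,
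pull back to $D_{2k}$. By Lemma \ref{K}(a) and (\ref{dk}), it suffices to show that for
$\alpha\in KO(D_{2k})$ the part of $\ph\alpha$ containing $b$ lies in $\Lambda_k$.

By invariance under the involution, this part is $b\sum_{j<k}c_j\sigma w^j$ with $c_j$ rational. It
also lies in $b\Z[y]/(y^{2k})$. In that ring, the elements $\sigma w^j$ with $j\le k-2$, together
with $y^{2k-1}=\sigma w^{k-1}/2$, are independent modulo every prime. So $c_j\in\Z$ for $j\le k-2$.

The Stiefel--Whitney class of $D_{2k}$ is $(1+x_1)^6(1+x_1+x_2)^{2k}$, where $\deg x_i=i$ (Dold,
1956). Thus $D_{2k}$ has a spin$^c$ structure with torsion determinant. By the integrality theorem of
Atiyah and Hirzebruch (1959), the integral of $\hat A\ph\alpha$ over the double cover is even. Up to
sign this integral is
$\operatorname{Res}_{t=0}\sum_jc_jw^{j-k}\sigma\,dt=2c_{k-1}$. Hence $c_{k-1}\in\Z$.

\emph{Step 3: sufficiency at odd primes.} Let $o_m\mid n$. By Lemma \ref{K}(a), (c) and (\ref{dk}),
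for every $p$ there are $\phi_0,\phi_1,F_0,F_1\in\Z_{(p)}[w]$ such that
\begin{equation}\label{main}
 (\psi^q-1)(w\phi_0+b\sigma\phi_1)-n(4w+b\sigma)=w^{\lceil m/2\rceil}F_0+b\sigma w^kF_1 .
\end{equation}
Let $p$ be odd. Then $D_m\to P_m$ is a $p$-local homology equivalence. So $KO(P_m)\otimes\Z_{(p)}$ is
the part of $K(S^6\times\C P^{m-1})\otimes\Z_{(p)}$ fixed by $(b,z)\mapsto(-b,z^{-1})$. The right
side of (\ref{main}) vanishes there, so the condition of Lemma \ref{K}(a) holds at $p$.

\emph{Step 4: the prime $2$.} Coefficients now lie in $\Z_{(2)}$, and $16\mid n$. If $m=2k$ and
$4\nmid k$, then by Step 1
\[
 \nu_2(M_{m+1})=\max\bigl(\nu_2(M_m),\,2k+1+\nu_2(k)\bigr)\le\nu_2(4n).
\]
In that case (\ref{main}) can be solved for $m+1$, and $P_m\subset P_{m+1}$. So we may assume that
$m$ is odd or that $8\mid m$.

Let $\Gamma=O(2)$ act on $S^6$ through the determinant, and on $\C^m$ by unit scalars and
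conjugation. Let $\Gamma'$ be the subgroup generated by $-1$ and conjugation. Then $P_m$ is the
homotopy pushout of
\[
 (S^6\times S(\C^m))/\Gamma\longleftarrow(S^6\times S(\R^m))/\Gamma'\longrightarrow S(\R^m)/\{\pm1\}.
\]
Replace $S(\C^m)$ and $S(\R^m)$ by balls, and use homotopy quotients. This gives a space
$P_\infty\supset P_m$, the homotopy pushout of
$D_\infty\leftarrow\R P^6\times\R P^\infty\to\R P^\infty$. The bundle $\xi$ extends to it.

Let $L$ be the sign representation of $\{\pm1\}$. By Lemma \ref{K}(e) and Atiyah and Segal (1969), the
group $KO^{-1}(\R P^6\times\R P^\infty)$ is generated by $\eta$, $\eta\lambda$, $\eta L$ and
$\eta L(1+\lambda)$. Each comes from one of the two ends, the last from the standard representation
of $\Gamma$. The Mayer--Vietoris sequence therefore gives the following rule. A class in
$KO(D_\infty)$ whose restriction to the middle space comes from $\R P^\infty$ extends to $P_\infty$,
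and the extension is unique.

Let $R$ denote realification of Real bundles. Splitting by weights of $SO(2)$ gives
\[
 KO_\Gamma(S^6)=KO(\R P^6)\oplus\bigoplus_{j\ge1}R\bigl(KR(S^6)z^j\bigr).
\]
The identity of $\Oc$ is a Real structure on $E$. So Lemma \ref{K}(f) shows that
$KR(S^6)=\Z\oplus\Z b$. Also $R(1)=1+\lambda$, $R(E)=8$ and $R(b)=4-4\lambda$. Thus the kernel of
restriction to the conjugation subgroup is identified with $w\Z[w]\oplus b\sigma\Z[w]$, compatibly
with $\psi^3$. We read (\ref{main}) in this kernel.

The class $w\phi_0+b\sigma\phi_1=R((z-1)(\phi_0+b\phi_1))$ restricts to the middle space as
\begin{equation}\label{restr}
 (L-1)\bigl[2\phi_0(-4)+(\phi_0(-4)-4\phi_1(-4))(\lambda-1)\bigr].
\end{equation}
We have $\psi^3w=w(w+3)^2$ and $\psi^3(b\sigma)=27b\sigma(w+1)(w+3)$. So (\ref{main}) gives
$\phi_0(0)=n/2$, $\phi_1(0)=n/80$ and $\phi_0'(0)=-3n/80$. (For $m=3$ the last coefficient is free,
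and we choose this value.) Hence $\phi_0(-4)-4\phi_1(-4)\equiv3n/5\equiv0\pmod8$, and
$w\phi_0+b\sigma\phi_1$ extends to $P_\infty$.

It remains to show that the extension of the right side of (\ref{main}) vanishes on $P_m$. By the
relative Mayer--Vietoris sequence and uniqueness, it suffices to lift the right side to a class in
$KO_\Gamma(S^6\times\C^m)$ whose restriction to $S^6\times\R^m$ comes from $KO_{\pm1}(\R^m)$. These
groups are taken with compact supports.

Let $\mathcal U$ be the Real Koszul class of $\C^m$, with sign chosen so that it equals $(z-1)^m$ at
the origin. On $\R^m$ it is the complexification of $\vartheta^m$, where
$\vartheta\in KO_{\pm1}(\R)$ equals $L-1$ at the origin. Consider the exact sequence of the ball and
the sphere. With Lemma \ref{K}(e), it identifies $KO_{\pm1}(\R)$ with $\Z(L-1)$, and
$KO_{\pm1}(\R^7)$ with $8\Z(L-1)$. Hence $L\vartheta=-\vartheta$. Also $\vartheta^7$, which
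corresponds to $64(L-1)$, is divisible by $8$.

Let $m=2k+1$. Take the lift $R(\mathcal Uz^{-k}(F_0+bF_1))$. As in (\ref{restr}), its restriction is
\[
 \pm\vartheta^m\bigl[2F_0(-4)+(F_0(-4)-4F_1(-4))(\lambda-1)\bigr].
\]
We need the term in $\lambda-1$ to vanish. This is automatic for $m\ge7$. For $m=3,5$, set $w=-4$ in
the two components of (\ref{main}):
\[
 (-4)^{k+1}F_0(-4)=16n,\qquad(-4)^kF_1(-4)=80(\phi_1(-4)-\phi_1(0))\in64\Z_{(2)} .
\]
Since $16\mid d_1$ and $32\mid d_2$, we get $8\mid F_0(-4)$ and $2\mid F_1(-4)$, as needed.

Let $8\mid m$. Lift $b\sigma w^kF_1$ to $R(\mathcal U(z-1)z^{-k}bF_1)$. Its restriction is a multiple
of $\vartheta^7(\lambda-1)=0$. Next, $\C^8$ is a spin representation of $\Gamma$, whose $KO$ Thom
class $\mathcal U_8$ equals $\pm w^4$ at the origin. Lift $w^kF_0$ to $\pm\mathcal U_8^{m/8}F_0$. Over
$\Gamma'$ we have $\C^8=8L\oplus8L\lambda$, and the Euler class of $8L\lambda$ is
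$\pm8(1-L\lambda)$. So the restriction is the Thom class of $mL$ times an element of $8RO(\Gamma')$.
It comes from $KO_{\pm1}(\R^m)$, because $8\lambda=8$ in $KO(\R P^6)$.

Thus the condition of Lemma \ref{K}(a) holds at $2$ as well.
\end{proof}

The space $P_\infty$ is an octonion analogue of the classifying space for commutativity of $SU(2)$,
see Adem and G\'omez (2015).

\section{Classification of the cross-sections}\label{s5}

\begin{thm}\label{final}
Let $1\le l<m\le n$. The projection $\V_{m,n}\to\V_{l,n}$ onto the first $l$ columns has a continuous
cross-section if and only if $l=1$ and $n$ is a multiple of the number $o_m$ in (\ref{om}).
\end{thm}

\begin{proof}
Let $l=1$. Necessity follows from Theorems \ref{red} and \ref{order}. Conversely, let $o_m\mid n$.
Then $n\ge240$. For $m\ge4$ we have $n\ge\max(30240,2^{m-1})\ge\max(N,256m)$. So the same two
theorems give a homotopy cross-section. For $m=2$ the projection is a sphere bundle, and homotopy
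lifting gives a cross-section. For $m\ge3$ apply Theorem \ref{exact}.

Let $l\ge2$, and suppose that a cross-section exists. Fix columns $3,\dots,l$ to be coordinate
vectors, and put $n'=n-l+2\ge3$. We obtain a continuous unit vector $v(a,x)\perp a\Oc+x\Oc$, defined
for $(a,x)\in\V_{2,n'}$. Fixing $a$ to be a coordinate vector as well, the case $l=1$ gives
$240\mid n'-1$. In particular $n'\ge8$.

Let $\gamma_1,\dots,\gamma_7$ be the right multiplications by an orthonormal basis of the imaginary
octonions. The products $\gamma_i\gamma_j\gamma_k$, $i<j<k$, are symmetric traceless involutions of
$\R^8$, mutually orthogonal for the trace form. So
\[
 \tfrac18\I_8+\tfrac1{32}(\gamma_1\gamma_4\gamma_5+\gamma_1\gamma_6\gamma_7+\gamma_2\gamma_3\gamma_4)
\]
is positive definite with trace one. It equals $\sum_ia_ia_i^T$ for some unit vector $a\in\Oc^{n'}$.
For $i<j<k$, the number $\langle\gamma_i\gamma_j\gamma_ka,a\rangle$ is then $1/4$ for the three
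displayed triples, and $0$ for the others. It follows that $x=\gamma_1\gamma_2a$ is orthogonal to
$a\Oc$, so $(a,x)\in\V_{2,n'}$.

Take any $y\perp a\Oc$ and a small $t\ne0$. The value of $v$ at $(a,(x+ty)/\|x+ty\|)$ is orthogonal
to $\gamma_2a$ and to $\gamma_1(x+ty)=-\gamma_2a+t\gamma_1y$. Hence it is orthogonal to $\gamma_1y$.
Letting $t\to0$ shows that $v=v(a,x)$ lies in $\gamma_1(a\Oc)$, say
$v=\gamma_1(h_0a+\sum_jh_j\gamma_ja)$ with real $h_j$.

The condition $v\perp a\Oc$ gives $h_0=h_1=h_4=h_5=h_6=h_7=0$, and $v\perp x$ gives $h_2=0$. Thus
$v=\pm\gamma_1\gamma_3a$. But then
$\langle v,\gamma_4x\rangle=\pm\langle\gamma_2\gamma_3\gamma_4a,a\rangle\ne0$, which contradicts
$v\perp x\Oc$.
\end{proof}

The case $(m,l)=(2,1)$ was found by James (1958). The obstruction for $l\ge2$ is local: for $n\ge8$,
the projection $\V_{3,n}\to\V_{2,n}$ has no cross-section near the point $(a,x)$ above.

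\section*{Conclusions}

A unit vector in $\Oc^n$ can be completed continuously to an orthonormal $m$-frame exactly when
$o_m\mid n$. A frame with $l$ columns, $2\le l<n$, can never be extended continuously over all of
$\V_{l,n}$. The columns must therefore be chosen together, and the column-by-column construction
behind the classical Wishart theory has no continuous octonion version beyond two columns. The
cross-sections obtained are smooth for $m\le3$. For $m\ge4$ they are smooth outside a set of
dimension less than $128m$; whether they can be made smooth everywhere is not decided here.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adams, J. F. (1962). Vector fields on spheres. \emph{Ann. of Math.} 75, 603--632.
\item Adams, J. F. (1965). On the groups $J(X)$, II and III. \emph{Topology} 3, 137--171 and 193--222.
\item Adams, J. F. and Walker, G. (1965). On complex Stiefel manifolds. \emph{Proc. Cambridge Philos. Soc.} 61, 81--103.
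\item Adem, A. and G\'omez, J. M. (2015). A classifying space for commutativity in Lie groups. \emph{Algebr. Geom. Topol.} 15, 493--535.
\item Agrachev, A. A. (1990). Topology of quadratic maps and Hessians of smooth maps. \emph{J. Soviet Math.} 49, 990--1013.
\item arXiv:2612.44805. A complete solution to two questions of James. Preprint.
\item Atiyah, M. F. (1961). Thom complexes. \emph{Proc. London Math. Soc.} 11, 291--310.
\item Atiyah, M. F. (1966). $K$-theory and reality. \emph{Quart. J. Math.} 17, 367--386.
\item Atiyah, M. F. and Hirzebruch, F. (1959). Riemann--Roch theorems for differentiable manifolds. \emph{Bull. Amer. Math. Soc.} 65, 276--281.
\item Atiyah, M. F. and Segal, G. B. (1969). Equivariant $K$-theory and completion. \emph{J. Differential Geom.} 3, 1--18.
\item Atiyah, M. F. and Todd, J. A. (1960). On complex Stiefel manifolds. \emph{Proc. Cambridge Philos. Soc.} 56, 342--353.
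\item Baez, J. C. (2002). The octonions. \emph{Bull. Amer. Math. Soc.} 39, 145--205.
\item D\'{\i}az-Garc\'{\i}a, J. A. and Guti\'errez J\'aimez, R. (2010). On Wishart distribution. arXiv:1010.1799.
\item Dold, A. (1956). Erzeugende der Thomschen Algebra $\mathfrak N$. \emph{Math. Z.} 65, 25--35.
\item Forrester, P. J. (2017). Octonions in random matrix theory. \emph{Proc. R. Soc. A} 473; arXiv:1610.08081.
\item Fujii, M. (1967). $K_O$-groups of projective spaces. \emph{Osaka J. Math.} 4, 141--149.
\item Hatcher, A. and Quinn, F. (1974). Bordism invariants of intersections of submanifolds. \emph{Trans. Amer. Math. Soc.} 200, 327--344.
\item James, I. M. (1958). Cross-sections of Stiefel manifolds. \emph{Proc. London Math. Soc.} 8, 536--547.
\item Qian, C., Tang, Z. and Yan, W. (2022). On two questions of James. arXiv:2202.03729.
\item Quillen, D. (1971). The Adams conjecture. \emph{Topology} 10, 67--80.
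\item Sigrist, F. and Suter, U. (1973). Cross-sections of symplectic Stiefel manifolds. \emph{Trans. Amer. Math. Soc.} 184, 247--259.
\item Uspenskij, V. V. (1998). A selection theorem for $C$-spaces. \emph{Topology Appl.} 85, 351--374.
\end{list}
\end{document}
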